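\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Slow Mixing of Local Partition Samplers for Densities of Planar
Brown--Resnick Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density of a max-stable field at $d$ sites is a sum over the partitions
of the sites, and the standard way to avoid this sum is to run a Gibbs sampler
on partitions. We prove that this sampler is slow on regular grids, for data
drawn from the model itself. Consider the planar Brown--Resnick field with
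variogram $\lambda|t|^{\alpha}$, $0<\alpha<2$, on a grid of $d$ points in the
unit square. With probability tending to one, either a single storm produces
the field on the whole square, or every Markov chain that preserves the
conditional law of the partition and reassigns $o(d)$ sites per step has mixing
time at least $\exp(\sqrt d/(\log d)^{C})$. On growing grids of any fixed
spacing, and for $\alpha<1$, chains that reassign at most $(\log d)^2$ sites
per step have superpolynomial mixing time with probability tending to one. No
complexity-theoretic assumption is used.
\end{abstract}

\section{Introduction}

Max-stable fields describe quantities such as the annual maximum of rainfall
over a region. The value at each location is set by one of many independent
storms, and the data do not record which one. This missing information is what
makes the likelihood difficult to compute.

We work with the most widely used model of this kind. Fix $0<\alpha<2$ and put
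$H=\alpha/2$. A \emph{standard field} is a continuous centered Gaussian field
$B$ on $\R^2$ with $E(B(t)-B(s))^2=|t-s|^{\alpha}$ that vanishes at a given
point. That point is the origin unless we say otherwise. Let $B_1,B_2,\ldots$
be independent standard fields, and let $A_1<A_2<\cdots$ be the points of an
independent unit rate Poisson process. For $\lambda>0$, the \emph{storms} $Y_k$
and the Brown--Resnick field $M$ are
\begin{equation}\label{eq:model}
Y_k(t)=-\log A_k+\sqrt{\lambda}\,B_k(t)-\tfrac{\lambda}{2}|t|^{\alpha},
\qquad M(t)=\sup_{k\ge1}Y_k(t).
\end{equation}
The storms form a Poisson process on $C(\R^2)$ whose intensity $\mu$ is
translation invariant. On a compact set, only finitely many of them exceed a
given level \cite{KSH}.

Write $e^{-V(x)}$ for the distribution function of $M$ at $d$ sites. The
density is
\begin{equation}\label{eq:density}
f(x)=e^{-V(x)}\sum_{\tau}\prod_{I\in\tau}\bigl(-\partial_I V(x)\bigr),
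\end{equation}
where $\tau$ runs over all partitions of the sites. The \emph{hitting scenario}
$\tau^*$ is the partition that groups the sites according to the storm that
attains the maximum. Its conditional law $\pi$ given the data is proportional
to the terms of (\ref{eq:density}); see \cite{DE}.

Direct summation stops being feasible at about a dozen sites \cite{CHG}.
Blanchet and Liu \cite{BL} proposed to bypass the sum by Monte Carlo, through
an integration by parts in the Gaussian storms, and analysed their estimator
for fixed $d$. The question behind their work is whether simulation removes the
explosion in $d$.

The main simulation method in use for this purpose is the Gibbs sampler of
Dombry, \'Eyi-Minko and Ribatet \cite{DER}, which targets $\pi$ by reassigning
one site at a time. It underlies conditional simulation, Bayesian inference
\cite{Thibaud,DEO}, and maximum likelihood by stochastic EM \cite{HDRG}. In
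\cite[Appendix A.3]{HDRG} it is suggested, on intuitive and numerical grounds,
that a number of updates proportional to $d$ gives approximately independent
partitions. Wang and Stoev \cite{WS} noted a link between hitting scenarios of
max-linear models and set covering, but such a link says nothing about typical
data on a grid. We know of no published bound on the mixing time in that
setting.

We show that the sampler is slow there, and that no other local rule repairs
it. Throughout, the data are drawn from (\ref{eq:model}) and $\pi$ is computed
at the true parameters. Our contributions are the following.

\begin{enumerate}
\item \emph{Dense grids in a fixed square, $0<\alpha<2$.} With probability
tending to one, either one storm produces $M$ on the whole square, or all
chains that preserve $\pi$ and reassign $o(d)$ sites per step need
$\exp(\sqrt d/(\log d)^C)$ steps to mix (Theorem \ref{thm:infill}). The
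bottleneck separates two sets that both have mass of order one, so a start in
equilibrium does not remove it.

\item \emph{Growing grids of any fixed spacing, $0<\alpha<1$.} With probability
tending to one, chains that preserve $\pi$ and reassign at most $(\log d)^2$
sites per step need $\exp((\log d)^{1/\alpha-o(1)})$ steps (Theorem
\ref{thm:fixed}). This holds however weak the dependence between neighbouring
sites may be.

\item Both results rest on two facts about maxima of Gaussian fields.
\begin{enumerate}
\item On a fine $r\times r$ grid, the probability that the data look like a
single storm, while no storm attains the maximum at more than three quarters of
the sites, is at most $\exp(-r/(\log r)^C)$ (Propositions \ref{prop:finite} and
\ref{prop:infinite}).
\item If more than one storm is visible in a square, then almost surely some
storm has an island, which can be handed to another storm without changing $M$
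(Proposition \ref{prop:island} and Lemma \ref{lem:swap}).
\end{enumerate}
\end{enumerate}

Several ideas are borrowed. The bottleneck is modelled on that of the low
temperature Ising model \cite{Thomas,LP}, and the use of rare regions in item 2
on the Griffiths regime of disordered magnets \cite{CMM}. That the boundaries
between storms bias the power variations of $M$ was shown by Robert
\cite{Robert} and by Chenavier and Robert \cite{CR}. From \cite{BL} we take the
device of shifting the storms, whose law is known, in order to learn about
their maximum, first for finitely many storms and then for all of them.

Section \ref{sec:strategy} develops the tools in five steps. Section
\ref{sec:main} states and proves the theorems, and Section \ref{sec:example}
discusses what they mean for the Gibbs sampler. Section \ref{sec:app} is an
appendix with two deferred proofs.

\section{Strategy and Background}\label{sec:strategy}

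Take two squares, each of which is covered by one storm, and ask whether it is
the same storm. A local chain can change its answer only by passing through a
partition that cuts one of the squares (Step 1). Such a cut almost always leaves
a trace in the data, so it has very small conditional probability when the data
show no trace (Steps 2--4). On the other hand, if one square lies on an island,
then the data leave both answers plausible (Step 5).

We use three standard facts about a centered Gaussian element $X$ with
Cameron--Martin norm $\|\cdot\|$; see \cite{Ledoux,Pisier}.
\begin{enumerate}
\item[G1)] $P(X+h\in\mathcal E)\le e^{\|h\|^2/2}P(X\in\mathcal E)^{1/2}$. This
follows from the Cameron--Martin formula and the Cauchy--Schwarz inequality.
\item[G2)] If $P(X\in\mathcal E)\ge1/2$, then with probability at least
$1-e^{-s^2/2}$ we can write $X=X^*+h$ with $X^*\in\mathcal E$ and $\|h\|\le s$.
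In particular, Lipschitz functions of $X$ have Gaussian concentration.
\item[G3)] $\|\Xi-E\Xi\|_{L^p}\le C\sqrt p\,\bigl\|\,\|D\Xi\|\,\bigr\|_{L^p}$
for $p\ge2$, where $\Xi$ is a locally Lipschitz function of finitely many
coordinates of $X$ and $D$ is the Malliavin derivative.
\end{enumerate}

From now on $\|h\|$ is the Cameron--Martin norm of a standard field, extended so
that it ignores additive constants. For an integer $\ell\ge1$ and $z\in\Z^2$,
let $K_z=z+[-\ell,\ell]^2$. Let $e=(1,0)$ and
$\Delta h(t)=h(t+e)-2h(t)+h(t-e)$. The following properties are verified in
Section \ref{sec:norm}.
\begin{enumerate}
\item[N1)] $\|h(\cdot/a)\|=a^{-H}\|h\|$, and $\|h\|\le C\|h\|_{W^{2,2}}$ for
$h\in C_c^\infty$.
\item[N2)] $\sum_{z\in\Z^2}\inf_{p\text{ affine}}\sup_{K_z}|h-p|^2\le
C\ell^{2+\alpha}\|h\|^2$. Taking $\ell=1$ gives
$\sum_{t\in\Z^2}\Delta h(t)^2\le C\|h\|^2$.
\item[N3)] $\sum_{t\in K_z\cap\Z^2}\osc(h;\,t+[-1,1]^2)^2\le
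C\ell^{\alpha}\|h\|^2$, where $\osc$ is the maximum minus the minimum.
\end{enumerate}
Positive constants $c,C$ may change from line to line. They never depend on the
size of the grid.

\subsection{Step 1: A Bottleneck Made of Two Squares}

A Markov kernel on partitions is \emph{$b$-local} if each of its transitions
joins two partitions that coincide after at most $b$ sites are deleted. Its
mixing time is the first time at which it is within total variation distance
$1/4$ of $\pi$ from every initial state. Let $t_b$ be the infimum of the mixing
times of all $b$-local kernels that preserve $\pi$. The kernel may depend on the
data in any way, and it need not be reversible.

Let $Q_1,Q_2$ be disjoint $r\times r$ squares of grid sites. A block
\emph{dominates} $Q_i$ if it contains more than three quarters of $Q_i$. A
partition \emph{cuts} $Q_i$ if none of its blocks dominates $Q_i$. Let $\cB$ be
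the set of partitions that cut $Q_1$ or $Q_2$. Divide the other partitions into
$\cS$, where the two dominating blocks are equal, and $\cS'$, where they differ.

\begin{lemma}\label{lem:neck}
If $b\le r^2/2$, then no $b$-local transition joins $\cS$ to $\cS'$, and
\[
t_b\ge\frac{\min\{\pi(\cS),\pi(\cS')\}}{4\pi(\cB)}.
\]
\end{lemma}

\begin{proof}
Consider a transition between two partitions outside $\cB$. More than half of
the sites of $Q_i$ lie in the dominating block both before and after it, so one
such site $s_i$ is not deleted. Whether $s_1$ and $s_2$ share a block is
unchanged. This proves the first claim.

Start the chain from $\pi$ conditioned on $\cS_0$, the lighter of $\cS$ and
$\cS'$. Its law is at most $\pi/\pi(\cS_0)$ at all times. It therefore leaves
$\cS_0$ within $t$ steps with probability at most $t\pi(\cB)/\pi(\cS_0)$. Since
$\pi(\cS_0)\le1/2$, its distance from $\pi$ at time $t$ is at least
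$1/2-t\pi(\cB)/\pi(\cS_0)$.
\end{proof}

We never use the formula for $\pi$, only the fact that it is a conditional law.
If $\mathcal U$ is a fixed set of partitions and $\mathcal G$ is an event
determined by the data, then
\begin{equation}\label{eq:bayes}
E[\pi(\mathcal U);\mathcal G]=P(\tau^*\in\mathcal U,\ \mathcal G),
\qquad\text{and so}\qquad
P(\tau^*\in\mathcal U,\ \pi(\mathcal U)<\delta)\le\delta .
\end{equation}

\subsection{Step 2: A Test for a Single Storm}

In Steps 2--4 the grid is $\Z^2$, the set $Q$ is an $r\times r$ square of it,
and $r$ is sufficiently large. Put
\[
\ell=\lceil(\log r)^{7/(1-H)}\rceil,\qquad W=\ell^{H}\log r,\qquad
L=\lceil\ell^{6/H}\rceil .
\]
Then $W\le\ell$, $\ell^6\le L$ and $L\le(\log r)^C$. A site $z\in Q$ is
\emph{admissible} if $K_z\cap\Z^2\subset Q$. Let $K_z^\circ$ be the set of the
$(2\ell-1)^2$ lattice points in the interior of $K_z$, and define
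\[
T_z(g)=\sum_{t\in K_z^\circ}\psi(\Delta g(t)).
\]
The function $\psi$ is supplied by the next lemma, which is proved in Section
\ref{sec:pair}.

\begin{lemma}\label{lem:pair}
There is an even, bounded, $1$-Lipschitz function $\psi$, depending only on
$\alpha$, with $E\psi(\Delta B(0))=0$ and the following property. If $B,B'$ are
independent standard fields vanishing at $z$, then with probability at least
$1-e^{-c\log^4r}$ there is $u\in[-\ell,\ell]$ with
\[
T_z(\max(B+u,B'))\ge4\ell\log r .
\]
\end{lemma}

We say that a function $g$ \emph{passes at $z$} if
\[
\osc(g;K_z\cap\Z^2)\le W\qquad\text{and}\qquad|T_z(g)|\le\ell\log r .
\]
It \emph{passes on $Q$} if it passes at every admissible site. We shall use the
elementary bound
\begin{equation}\label{eq:Tlip}
|T_z(g)-T_z(g')|\le16\ell^2\max_{K_z\cap\Z^2}|g-g'| .
\end{equation}

\begin{lemma}\label{lem:single}
Let $B$ be a standard field. With probability tending to one as $r\to\infty$,
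we have $\osc(B;K_z)\le W/2$ for all $z\in Q$, and $B+g$ passes on $Q$ for every
$g$ whose values at neighbouring sites of $Q$ differ by at most $\ell^{-2}$.
\end{lemma}

\begin{proof}
The oscillation of $B$ on $K_z$ has mean and Lipschitz constant at most
$C\ell^H$. By N2, the centered variable $T_z(B)$ is $C\ell$-Lipschitz. Hence
each of the events $\osc(B;K_z)>W/2$ and $|T_z(B)|>(\ell\log r)/2$ has
probability at most $2e^{-c\log^2r}$, and we can take a union bound over $z$.
Adding $g$ changes the lattice oscillation by at most $4/\ell$ and $T_z$ by at
most $8$.
\end{proof}

\subsection{Step 3: Cuts in Finite Maxima}

Let $Z_j=B_j+g_j$ for $1\le j\le N$. Here the $B_j$ are independent standard
fields vanishing at deterministic points $s_j$, and the $g_j$ are deterministic
continuous functions. The \emph{winner} at a site is the smallest index that
attains $\max_jZ_j$ there, and the winners define a partition of $Q$. A
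\emph{crossing} is an admissible site that has a lattice neighbour with a
different winner.

A given crossing need not make the test fail. The point of the next lemma is
that a small local shift of two storms would make it fail, and that well
separated crossings offer independent chances for this.

Let $J_z$ denote either $K_z$ for all $z$, or $K_z\cap\Z^2$ for all $z$. For
each admissible $z$, let $\cF_z$ be an event determined by the restrictions of
$Z_1,\ldots,Z_N$ to $J_z$. Call $z$ \emph{ready} if there are $j\ne k$ with the
following two properties.
\begin{enumerate}
\item[(a)] Throughout $J_z$, both $Z_j$ and $Z_k$ are at least
$\max_i\max_{J_z}Z_i-\ell^3$.
\item[(b)] There is an interval $I\subset[-3\ell^3,3\ell^3]$ of length $1/\ell$
such that $\cF_z$ occurs whenever constants are added to $Z_j$ and $Z_k$ that
put both strictly above all other fields on $J_z$ and make
$Z_j(z)-Z_k(z)\in I$.
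\end{enumerate}

\begin{lemma}\label{lem:ready}
If $N\le r/L^4$, then the probability that at least $r/L$ sites are ready and no
$\cF_z$ occurs is at most $e^{-r/L^4}$.
\end{lemma}

\begin{proof}
One of the $L^2$ residue classes modulo $L\Z^2$ must contain $r/L^3$ ready
sites. Fix a class. Take $\chi\in C_c^\infty((-\frac12,\frac12)^2)$ equal to one
on $[-\frac14,\frac14]^2$, and let $\chi_z(t)=\chi((t-z)/L)$. Within the class
these functions have disjoint supports, and $\chi_z=1$ on $K_z$. Discard the at
most $N$ sites $z$ for which some $\chi_z(s_j)$ is not zero.

By N1, $\|\sum_za_z\chi_z\|^2\le CL^{-\alpha}\sum_za_z^2\le\ell^{-10}\sum_za_z^2$.
It follows that the covariance of $B_j$ dominates
$\ell^{10}\sum_z\chi_z\otimes\chi_z$. We may therefore write
\[
B_j=B_j^\circ+\ell^5\sum_z\xi_{j,z}\chi_z ,
\]
where the $\xi_{j,z}$ are independent standard normal variables, independent of
the fields $B_j^\circ$. Condition on these fields. The configuration on $J_z$ is
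then a function of $\xi_z=(\xi_{j,z})_{j\le N}$, so different sites of the class
are independent.

Let $\cC_z$ be the event that $z$ is ready and $\max_j|\xi_{j,z}|\le\log r$. We
claim that, conditionally,
\begin{equation}\label{eq:kappa}
P(\cF_z)\ge\kappa P(\cC_z),\qquad\kappa=1/(32\ell^4).
\end{equation}
Let $\cC^{jk}$ be the part of $\cC_z$ on which the pair $(j,k)$ satisfies (a)
and (b). Let $\cF^{jk}$ be the part of $\cF_z$ on which $Z_j$ and $Z_k$ are
strictly above all other fields on $J_z$. Given $\xi_z\in\cC^{jk}$, raise $Z_k$
by $6\ell^3$ and $Z_j$ by $a\in[2\ell^3,10\ell^3]$. By (a) and (b), the result
lies in $\cF^{jk}$ for a set of values of $a$ of length at least $1/\ell$. The
operation moves two coordinates of $\xi_z$ by at most $10\ell^{-2}$, so it
multiplies the Gaussian density by at least $1/2$. Integrating over $a$ and
$\xi_z$ gives
\[
8\ell^3P(\cF^{jk})\ge\frac{1}{2\ell}P(\cC^{jk}).
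\]
The events $\cF^{jk}$ are disjoint for distinct unordered pairs. Summing over
ordered pairs proves (\ref{eq:kappa}).

By (\ref{eq:kappa}),
$E[(1+\kappa)^{\mathbf 1(\cC_z)};\cF_z^c]\le1-P(\cF_z)+\kappa P(\cC_z)\le1$.
Put $m=r/(3L^3)$. By independence, the probability that no $\cF_z$ occurs while
at least $m$ of the $\cC_z$ occur is at most $(1+\kappa)^{-m}$. The probability
that at least $m$ sites have $\max_j|\xi_{j,z}|>\log r$ is at most
$(2Nr^2e^{-(\log r)^2/2})^m\le e^{-m}$. Since $N\le m$, the probability in the
statement is at most $L^2((1+\kappa)^{-m}+e^{-m})\le e^{-r/L^4}$.
\end{proof}

\begin{proposition}\label{prop:finite}
Suppose that $N\le r/L^4$ and $\sum_j\|g_j\|^2\le r/L^4$. Then the probability
that $\max_jZ_j$ passes on $Q$ while the partition by winners cuts $Q$ is at
most $e^{-r/L^5}$.
\end{proposition}

\begin{proof}
Take $J_z=K_z\cap\Z^2$, and let $\cF_z$ be the event that $\max_jZ_j$ does not
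pass at $z$. Oscillations in this proof are taken over $J_z$. We show that a cut
has many crossings and that most of them are ready.

\emph{There are many crossings.} The admissible sites form a square of side
$r'=r-2\ell$. If $Q$ is cut, no block contains more than $4/5$ of this square.
If one column and nine tenths of the rows of the square each had a constant
winner, then one block would contain nine tenths of it. So there are at least
$r'/10\ge r/20$ crossings.

\emph{Most sites are regular.} Call $z$ \emph{regular} if the following hold.
\begin{enumerate}
\item[R1)] On $J_z$, every $Z_j$ is within $W$ of an affine function.
\item[R2)] If $j\ne k$ and $Z_j,Z_k$ both have oscillation at most $W$, then for
some $|u|\le\ell$,
\[
T_z\bigl(\max(Z_j-Z_j(z)+u,\ Z_k-Z_k(z))\bigr)\ge2\ell\log r .
\]
\end{enumerate}

Let $\mathcal P_z$ be the set of affine functions that vanish at $z$, have
gradient in $\ell^{-3}\Z^2$, and have oscillation at most $3W$. It has at most
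$\ell^C$ elements. By N1, each of them agrees on $K_z$ with a function of norm
at most $C\log r$. Let $\mathcal E$ be the event that, for all admissible $z$,
all $j\ne k$ and all $p,p'\in\mathcal P_z$, the oscillation of $B_j$ is at most
$W/2$ and the pair $(B_j-B_j(z)+p,\ B_k-B_k(z)+p')$ satisfies the conclusion of
Lemma \ref{lem:pair}. By G1, each pair fails with probability at most
$\exp(C\log^2r-c\log^4r)$. Together with the oscillation bound in the proof of
Lemma \ref{lem:single}, this gives $P(\mathcal E)\ge1/2$.

Apply G2 with $s^2=r/L^4$. Outside an event of probability $e^{-s^2/2}$, we have
$Z_j=B_j^*+h_j$ with $(B_j^*)_j\in\mathcal E$ and $\sum_j\|h_j\|^2\le4s^2$. Here
$g_j$ has been absorbed into $h_j$. By N2, at all but $C\ell^8s^2=o(r)$ sites
$z$, every $h_j$ is within $\ell^{-2}$ of an affine function $p_j$ on $K_z$.

Such a site satisfies R1. If moreover $Z_j$ has oscillation at most $W$, then
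$p_j$ has oscillation at most $2W$. Rounding its gradient, we find that
$Z_j-Z_j(z)$ is within $4\ell^{-2}$ of $B_j^*-B_j^*(z)+p$ for some
$p\in\mathcal P_z$. By (\ref{eq:Tlip}), errors of this size change $T_z$ by at
most $64$. Hence R2 holds too.

\emph{Regular crossings are ready.} Suppose that $\max_iZ_i$ passes at a regular
crossing $z$. Let $j\ne k$ be the winners at $z$ and at a neighbour. If $Z_j$
wins at $t$, then $Z_j(t')-Z_j(t)\le W$ at all four neighbours $t'$ of $t$. So
the affine function in R1 has both slopes bounded by $3W$, and $Z_j$ has
oscillation at most $12\ell W+2W\le14\ell^2$. The same is true of $Z_k$. Since
the maximum has oscillation at most $W$, property (a) follows.

For (b), suppose first that one of the two fields, say $Z_j$, has oscillation
greater than $W$. Take $I=[2\ell^3,2\ell^3+1/\ell]$. After the shift, the
maximum equals $Z_j$ on $J_z$, so it does not pass. In the other case, take $I$
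centered at the value $u$ of R2. By (\ref{eq:Tlip}), the shifted maximum has
$T_z\ge2\ell\log r-16\ell>\ell\log r$, so again it does not pass.

Thus, outside an event of probability $e^{-s^2/2}$, the event in the statement
implies that at least $r/L$ sites are ready and no $\cF_z$ occurs. Lemma
\ref{lem:ready} completes the proof.
\end{proof}

\subsection{Step 4: Cuts in Infinite Maxima}

Truncating (\ref{eq:model}) at a fixed index would cost far more than the bound
we have just proved. We truncate by level instead.

\begin{proposition}\label{prop:infinite}
Consider (\ref{eq:model}) on $Q$ in either of two cases:
\begin{enumerate}
\item[(i)] $y\in\R$ is fixed, and $\lambda$ depends on $r$ in such a way that
$\lambda r^\alpha$ is bounded;
\item[(ii)] $\alpha<1$, $\lambda$ is fixed, and $y=\lambda r^\alpha$.
\end{enumerate}
Then, for all large $r$,
\[
P\bigl(\min\nolimits_QM>y,\ \ M/\sqrt\lambda\text{ passes on }Q,\ \
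\tau^*\text{ cuts }Q\bigr)\le e^{-r/L^7}.
\]
\end{proposition}

\begin{proof}
The event is determined by the storms that exceed $y$ somewhere on $Q$. They
form a Poisson process of total mass $\Theta\le r^2e^{-y}$, and their intensity
is at most $\sum_{s\in Q}\mu(\,\cdot\,;Y(s)>y)$. By translation invariance, the
term indexed by $s$ is $e^{-y}$ times a mixture over $u>y$ of the laws of
\[
u+\sqrt\lambda\,B-\tfrac\lambda2|\cdot-s|^\alpha ,
\]
where $B$ is a standard field vanishing at $s$.

Choose $s_0$ at distance $r$ from the convex hull of $Q$. Up to a constant,
$|t-s|^\alpha-|t-s_0|^\alpha$ equals $2\operatorname{Cov}(B(t),B(s_0)-B(s))$,
which has norm $2|s-s_0|^H$. By N1, $|t-s_0|^\alpha$ agrees on $Q$ with a
function of norm at most $Cr^H$. After division by $\sqrt\lambda$, each of the
fields displayed above therefore has the form $B+g$ on $Q$, with
$\|g\|^2\le C\lambda r^\alpha$.

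Let $N_0=\lfloor r/L^6\rfloor$ in case (i) and $N_0=\lfloor r/(yL^6)\rfloor$ in
case (ii). Proposition \ref{prop:finite} applies to any $N\le N_0$ such fields.
Splitting according to the number of storms, we bound the probability by
\[
\frac{\Theta^{N_0+1}}{(N_0+1)!}+\sum_{N=1}^{N_0}(r^2e^{-y})^N e^{-r/L^5}.
\]
The sum is at most $e^{-r/L^6}$, because $N_0\log r=o(r/L^5)$. In case (i),
$\Theta$ is bounded, by scaling and stationarity. In case (ii),
$\Theta\le e^{-y/2}$. In both cases the first term is at most $e^{-r/(2L^6)}$.
\end{proof}

\subsection{Step 5: Islands and Their Exchange}

Let $\cN$ be the event that no single storm equals $M$ on all of $[0,1]^2$. We
say that storm $j$ has an \emph{island} if $(0,1)^2$ contains a circle, a point
inside it and a point outside it, such that $Y_j<M$ on the circle while $Y_j$ is
strictly above all other storms at both points.

\begin{proposition}\label{prop:island}
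Almost surely on $\cN$, some storm has an island.
\end{proposition}

\begin{proof}
Almost surely, all storms of large index lie strictly below $M$ on the square.
So it suffices to prove the statement for $\max_{j\le N}Y_j$, with $N$ fixed and
conditionally on the $A_j$. Let $Q=\{1,\ldots,r\}^2$ and
$Z_j(t)=\lambda^{-1/2}r^HY_j(t/r)$. Each $Z_j$ is a standard field plus a
deterministic function. These functions differ by constants, and they vary by at
most $Cr^{-\min(H,1-H)}$ over unit distances in $[0,r]^2$.

There are almost surely no ties at rational points. If no storm is maximal on
the whole square, then two different storms win strictly on two small discs. The
magnified discs are joined by a number of disjoint paths of admissible sites
that grows linearly in $r$. Hence there are at least $r/L$ crossings for all
large $r$.

Take $J_z=K_z$. Let $\cF_z$ be the event that, for some $t\in K_z^\circ$, one
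field is strictly above all others at $t$ and at $t+e$, and strictly below the
maximum on the circle $|s-t|=1/2$. This event produces an island. For $j\ne k$
and $U=Z_j-Z_k$, put
\[
\Gamma_t=\min\{U(t),U(t+e)\}-\max_{|s-t|=1/2}U(s).
\]
The law of $\Gamma_t$ depends on neither $t$ nor $r$, and a smooth shift in G1
shows that $P(\Gamma_t>2)>0$. Thus
$\sum_{t\in K_z^\circ}\min\{(\Gamma_t-1)_+,1\}$ has mean at least $c\ell^2$. By
N3 it is $C\ell^{1+H}$-Lipschitz. So it vanishes with probability at most
$\exp(-c\ell^{2-2H})$.

Combining this with Lemma \ref{lem:single}, we obtain the following with
probability tending to one. For every admissible $z$, all the fields have
oscillation at most $W$ on $K_z$, and every pair has $\Gamma_t>1$ for some
$t\in K_z^\circ$. In that case every crossing is ready. Indeed, its two winners
satisfy (a). For (b), the constants that make $U$ positive at $t$ and $t+e$ and
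negative on the circle form an interval of length $\Gamma_t>1$, and they give
$|U(z)|\le2W$.

By Lemma \ref{lem:ready}, the probability that there are $r/L$ crossings and no
island tends to zero. Letting $r\to\infty$ finishes the proof.
\end{proof}

The next lemma exchanges two storms inside an annulus at a bounded cost in
probability.

\begin{lemma}\label{lem:swap}
Let $R=\{a_1\le|t-t_0|\le a_2\}$ with $0<a_1<a_2<|t_0|$. Let $j\ne k$ and
$0<\rho<(a_2-a_1)/2$. On an extension of the probability space there are a
sequence $\tilde Y=(\tilde Y_i)$ and random variables
$\varepsilon_\rho,\zeta_\rho\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] $\tilde Y_i=Y_i$ for $i\ne j,k$. The pair $(\tilde Y_j,\tilde Y_k)$
equals $(Y_k,Y_j)$ on $\{|t-t_0|\le a_1\}$ and $(Y_j,Y_k)$ on
$\{|t-t_0|\ge a_2\}$. On $R$, both of its members are at most
$\max(Y_j,Y_k)+\sqrt\lambda\,\varepsilon_\rho$.
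\item[(ii)] For every measurable set $\mathcal E$ and every $x>0$,
\[
P(\tilde Y\in\mathcal E,\ \zeta_\rho\le x)\le e^{x^2/2}P(Y\in\mathcal E)^{1/2}.
\]
\item[(iii)] $\varepsilon_\rho\to0$ in probability as $\rho\to0$, and
$P(\varepsilon_\rho>x)\le Ce^{-cx^2/\rho^\alpha}$ for $x\ge C$. Also,
$\zeta_\rho\le C_\rho\lambda^{-1/2}|\log(A_j/A_k)|+\zeta_\rho'$, where
$P(\zeta_\rho'>x)\le C_\rho e^{-c_\rho x^2}$.
\end{enumerate}
The constants do not depend on $\lambda$.
\end{lemma}

\begin{proof}
Take a smooth radial $\varphi\ge0$ supported in the unit disc, and independent
white noises $\mathsf W_i$ on $\R^2\times(0,\infty)$. By scaling and isotropy,
with a suitable normalization of $\varphi$, the standard fields can be
represented as
\[
B_i(t)=\int\Bigl[\varphi\Bigl(\frac{t-w}{u}\Bigr)-
\varphi\Bigl(\frac{-w}{u}\Bigr)\Bigr]u^{(\alpha-3)/2}\,\mathsf W_i(dw,du).
\]
Write $B_i=F_i-F_i(0)+G_i$, where
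\[
F_i(t)=\int_{u<\rho}\varphi\Bigl(\frac{t-w}{u}\Bigr)u^{(\alpha-3)/2}\,
\mathsf W_i(dw,du).
\]
The field $G_i$ collects the scales $u\ge\rho$. It has smooth paths and is
independent of $F_i$. The field $F_i$ is stationary with variance
$C\rho^\alpha$, and its increments have smaller variance than those of $B_i$.
Since $\hat\varphi(0)>0$, its spectral density satisfies
\[
c\int_0^\rho u^{\alpha+1}|\hat\varphi(u\xi)|^2\,du\ge
c_\rho(1+|\xi|)^{-2-\alpha}.
\]
So every $h\in C_c^\infty$ is a Cameron--Martin shift of $F_i$, with norm at
most $C_\rho\|h\|_{W^{2,2}}$.

Exchange $\mathsf W_j$ and $\mathsf W_k$ on the set
$\{|w-t_0|\le(a_1+a_2)/2,\ u<\rho\}$. This preserves their joint law. The
resulting fields $(\hat F_j,\hat F_k)$ equal $(F_k,F_j)$ inside the annulus and
$(F_j,F_k)$ outside it, in particular at the origin.

Put $S_i=Y_i-\sqrt\lambda F_i$. The difference $S_k-S_j$ is smooth, because the
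drift cancels. Let $0\le\chi\le1$ be smooth, equal to one inside the annulus and
to zero outside it. Define $h=\lambda^{-1/2}\chi\,(S_k-S_j)$ and
\[
\tilde Y_j=\sqrt\lambda\,(\hat F_j+h)+S_j,\qquad
\tilde Y_k=\sqrt\lambda\,(\hat F_k-h)+S_k .
\]
Then (i) holds with
$\varepsilon_\rho=2\sup_R\max(|F_j|,|F_k|,|\hat F_j|,|\hat F_k|)$.

Condition on all the $A_i$, $G_i$ and $F_i(0)$, and on the other storms. This
fixes $S_j$, $S_k$ and $h$. The pairs $(\hat F_j,\hat F_k)$ and $(F_j,F_k)$ have
the same conditional Gaussian law. Since $h(0)=0$, the shift $(h,-h)$ has the
same Cameron--Martin norm $\zeta_\rho$ for this law as for the unconditioned
one. Now G1 and Jensen's inequality give (ii).

The claims on $\varepsilon_\rho$ follow from Dudley's entropy bound and Gaussian
concentration. For $\zeta_\rho'$ we take $C_\rho$ times the sum of
$|F_j(0)-F_k(0)|$ and the $C^2$ norm of $G_j-G_k$ on $\{|t-t_0|\le a_2\}$. This
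is a finite seminorm of a Gaussian element, so it has Gaussian tails.
\end{proof}

We shall use the lemma in the following form. Let $Q_1$ lie inside the annulus
and $Q_2$ outside it. Let $\mathcal H$ be an event on which $Y_j$ is strictly
above all other storms on $Q_1\cup Q_2$ and the margin
\[
\eta=\min_R\bigl(M-\max(Y_j,Y_k)\bigr)
\]
is positive. On $\mathcal H$ we have $\tau^*\in\cS$. If in addition
$\sqrt\lambda\,\varepsilon_\rho<\eta$, then $\tilde Y$ has the same maximum as
$Y$, and hence the same $\pi$, but its hitting scenario lies in $\cS'$. Apply
(ii) to the event $\{\tau^*\in\cS',\ \pi(\cS')<\delta\}$, and use
(\ref{eq:bayes}) for both $\cS$ and $\cS'$. This gives
\begin{equation}\label{eq:balance}
\begin{split}
&P\bigl(\mathcal H,\ \min\{\pi(\cS),\pi(\cS')\}<\delta\bigr)\\
&\qquad\le\delta+P(\mathcal H,\ \sqrt\lambda\,\varepsilon_\rho\ge\eta)
+P(\mathcal H,\ \zeta_\rho>x)+e^{x^2/2}\sqrt\delta .
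\end{split}
\end{equation}

\section{Main Results}\label{sec:main}

In both theorems there are $d=n^2$ sites, and probabilities refer to the field
(\ref{eq:model}) that generates the data. The exponent $C$ depends only on
$\alpha$.

\begin{theorem}\label{thm:infill}
Let $0<\alpha<2$ and $\lambda>0$, and observe $M$ on $\{1/n,2/n,\ldots,1\}^2$.
For every $\epsilon>0$ there is $\delta>0$ such that, for all large $n$, the
following holds on $\cN$ outside an event of probability $\epsilon$. The
partitions of the sites can be divided into three sets $\cS,\cS',\cB$ with
\[
\pi(\cS)\ge\delta,\qquad\pi(\cS')\ge\delta,\qquad
\pi(\cB)\le\exp\bigl(-2n/(\log n)^C\bigr),
\]
in such a way that no $\delta d$-local transition joins $\cS$ to $\cS'$.
Consequently, for every sequence $b=o(d)$,
\[
P\Bigl(\cN,\ \ t_b<\exp\bigl(n/(\log n)^{C}\bigr)\Bigr)\longrightarrow0 .
\]
\end{theorem}

The event $\cN$ has positive probability for all $\alpha$ and $\lambda$, and its
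probability tends to one as $\lambda\to\infty$. To see this, note that $Y_1$
wins at the origin, so $\cN$ contains $\{Y_1(e)<M(e)\}$. As $\lambda\to\infty$,
$Y_1(e)$ tends to $-\infty$ in probability, while $M(e)$ is standard Gumbel.

\begin{theorem}\label{thm:fixed}
Let $0<\alpha<1$ and $\lambda>0$, and observe $M$ on $\{1,\ldots,n\}^2$. If
$b\le(\log d)^2$, then with probability tending to one,
\[
t_b\ge\exp\Bigl(\frac{(\log n)^{1/\alpha}}{(\log\log n)^{C}}\Bigr).
\]
\end{theorem}

A change of spacing amounts to a change of $\lambda$, so Theorem \ref{thm:fixed}
covers every fixed spacing.

\subsection{Proof of Theorem \ref{thm:infill}}

Consider indices $j\ne k$, an annulus $R$, and two closed squares, one inside
the annulus and one outside it. Require the three sets to lie in $(0,1)^2$ and
to have rational parameters. Let $\mathcal H$ be the event that $Y_j$ is
strictly above all other storms on both squares and that $\max(Y_j,Y_k)<M$ on
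$R$.

There are countably many such events. By Proposition \ref{prop:island} and
continuity, they cover $\cN$ almost surely; for $k$ we can take any storm that
lies below $M$ on the whole unit square. Finitely many of them therefore cover
$\cN$ up to probability $\epsilon/2$. It suffices to prove the first assertion
on one fixed $\mathcal H$, with an arbitrarily small exceptional probability.

Choose $r\times r$ squares of grid sites $Q_1,Q_2$ within the two squares, with
$r=\lfloor cn\rfloor$. Define $\cS,\cS',\cB$ as in Step 1. By Lemma
\ref{lem:neck}, no $\delta d$-local transition joins $\cS$ to $\cS'$ if $\delta$
is small.

The right side of (\ref{eq:balance}) does not depend on $n$. It can be made
arbitrarily small by choosing first $\rho$ small, then $x$ large, and then
$\delta$ small. This gives the bounds on $\pi(\cS)$ and $\pi(\cS')$.

To bound $\pi(\cB)$, rescale the grid to $\Z^2$. This replaces $\lambda$ by
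$\lambda_n=\lambda n^{-\alpha}$. Let $\mathcal G$ be the event that, on both
$Q_1$ and $Q_2$, we have $M>y$ and $M/\sqrt{\lambda_n}$ passes. This event is
determined by the data.

On $\mathcal H$, the field $M$ equals $Y_j$ on both squares. The drift of
$Y_j/\sqrt{\lambda_n}$ varies by at most $Cn^{-\min(H,1-H)}\le\ell^{-2}$ between
neighbouring sites. Lemma \ref{lem:single} therefore gives
\[
\limsup_{n\to\infty}P(\mathcal H\setminus\mathcal G)\le
P\bigl(\min\nolimits_{[0,1]^2}M\le y\bigr),
\]
with $M$ on the right in its original coordinates. This is arbitrarily small for
a sufficiently negative fixed $y$.

By (\ref{eq:bayes}) and Proposition \ref{prop:infinite}(i),
$E[\pi(\cB);\mathcal G]\le2e^{-r/L^7}$. Markov's inequality yields
\begin{equation}\label{eq:markov}
P\bigl(\mathcal G,\ \pi(\cB)>e^{-r/(2L^7)}\bigr)\le2e^{-r/(2L^7)}.
\end{equation}
Since $L\le(\log n)^C$, the first assertion follows. The second follows from
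Lemma \ref{lem:neck}, because $\epsilon$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

We find three unusually high storms that form a large island somewhere in the
domain. Let $q$ be a large integer, to be chosen below, and shrink space by the
factor $q$. The grid now has spacing $1/q$, and the model is (\ref{eq:model})
with $\lambda$ replaced by $v=\lambda q^\alpha$.

\emph{Three classes of storms.} In the unit disc $\mathbb D$, fix an annulus $R$
as in Lemma \ref{lem:swap}. Fix also two closed squares in $\mathbb D$ that avoid
the origin, one inside the annulus and one outside it. Choose $r\times r$
squares of grid points $Q_1,Q_2$ within them, with $r=\lfloor cq\rfloor\le q$.

Let $\omega_2\equiv9$ and $\omega_3\equiv3$. Let $\omega_1$ be smooth, with
values in $[6,12]$, constant outside a compact set, equal to $12$ on
$R\cup\{0\}$, and equal to $6$ on the two squares. For $i=1,2,3$, let
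$\mathcal Y_i$ be the set of continuous functions $Y$ with
\[
\bigl|Y(t)/v-\omega_i(t)+\tfrac12|t|^\alpha\bigr|\le\tfrac14(1+|t|^\alpha)
\qquad\text{for all }t\in\R^2 .
\]
For $i=2$ we also require that $Y/\sqrt\lambda$, read on the original lattice,
passes on $Q_1$ and $Q_2$. We claim that, for a constant $C_1$ and all large $q$,
\begin{equation}\label{eq:classes}
e^{-C_1v}\le\mu(\mathcal Y_i)\le1 .
\end{equation}

The upper bound holds because $\mu(Y(0)>0)=1$. For the lower bound, recall that
$\mu$ is the mixture of the laws of $u+\sqrt vB-v|t|^\alpha/2$ with weight
$e^{-u}du$. Take $u\in[v\omega_i(0),v\omega_i(0)+1]$, and shift $B$ by
$\sqrt v(\omega_i-\omega_i(0))$, whose squared norm is at most $Cv$. The shifted
storm satisfies the displayed inequality with probability tending to one, since
$\sup_t|B(t)|/(1+|t|^\alpha)$ is almost surely finite. It passes the tests with
probability tending to one by Lemma \ref{lem:single}, since its mean varies by
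at most $Cq^{\alpha-1}$ between neighbouring sites of $Q_1\cup Q_2$. Now G1
gives (\ref{eq:classes}).

\emph{The three classes occur together somewhere.} Choose
$q=\lfloor(\log n/(3C_1\lambda))^{1/\alpha}\rfloor$. Then $v$ is of order
$\log n$, and $e^{-3C_1v}\ge1/n$. Members of the $\mathcal Y_i$ are at least
$2v$ on $\mathbb D$, and they are negative when $|t|>49^{1/\alpha}$. Fix an
integer $a>49^{1/\alpha}+2$. Let $z$ range over the points of $a\Z^2$ for which
$z+\mathbb D$ lies in the observed domain. Their number is between $c(n/q)^2$
and $n^2$.

The translates $\mathcal Y_{i,z}$ of the three classes are pairwise disjoint.
Consider the event that each of $\mathcal Y_{1,z},\mathcal Y_{2,z},
\mathcal Y_{3,z}$ contains exactly one storm. These events are independent over
$z$, and by (\ref{eq:classes}) each has probability at least $e^{-3}/n$. With
probability tending to one, one of them occurs.

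Take the first such $z$. Storms in the classes of other centres are negative on
$z+\mathbb D$. Storms outside all the classes form an independent Poisson
process with intensity at most $\mu$. Covering $z+\mathbb D$ by $Cq^2$ grid
cells, we see that the chance that one of them exceeds $v$ there is at most
$Cq^2e^{-v}$, which tends to zero.

Let $\mathcal H_z$ be the event that there are three storms, one in each
$\mathcal Y_{i,z}$, and that all other storms are at most $v$ on $z+\mathbb D$.
We have shown that $P(\bigcup_z\mathcal H_z)\to1$.

\emph{Each occurrence gives a bottleneck.} Fix $z$, and define
$\cS_z,\cS_z',\cB_z$ from the squares $z+Q_1$ and $z+Q_2$. By translation
invariance, we may use the representation (\ref{eq:model}) with $z$ as origin.
The storms are then ordered by their values at $z$, so on $\mathcal H_z$ we have
$Y_i\in\mathcal Y_{i,z}$ for $i=1,2,3$.

On this event $Y_2$ wins strictly on both squares. For the pair $(j,k)=(2,3)$,
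the margin on the annulus is $\eta\ge2v$, and $|\log(A_2/A_3)|\le Cv$. Apply
(\ref{eq:balance}) with $v$ in place of $\lambda$, and recall that $v$ is of
order $\log n$. By Lemma \ref{lem:swap}(iii), a small fixed $\rho$ makes the
second term at most $n^{-3}$. Taking $x=C_2\sqrt v$ with $C_2$ large does the
same for the third term. Taking $\delta=n^{-C_3}$ with $C_3$ large does the same
for the other two. Hence
\[
P\bigl(\mathcal H_z,\ \min\{\pi(\cS_z),\pi(\cS_z')\}<n^{-C_3}\bigr)\le4n^{-3}.
\]

Let $\mathcal G_z$ be the event that, on both squares, $M>\lambda r^\alpha$ and
$M/\sqrt\lambda$ passes. It is determined by the data and contains
$\mathcal H_z$. By Proposition \ref{prop:infinite}(ii), inequality
(\ref{eq:markov}) holds for $\mathcal G_z$ and $\cB_z$. Here $r$ is of order
$(\log n)^{1/\alpha}$ and $L\le(\log\log n)^C$. Since $\alpha<1$, the right side
of (\ref{eq:markov}) is at most $n^{-3}$.

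A union bound over $z$ shows that, with probability tending to one, some $z$
satisfies
\[
\min\{\pi(\cS_z),\pi(\cS_z')\}\ge n^{-C_3},\qquad
\pi(\cB_z)\le e^{-r/(2L^7)} .
\]
Finally, $(\log d)^2\le r^2/2$ for large $n$, so Lemma \ref{lem:neck} applies.
\qed

\section{The Example of the Gibbs Sampler}\label{sec:example}

The sampler of \cite{DER} is $1$-local, so both theorems apply to it. They also
apply to block versions that resample $O(\log d)$ sites jointly.

Theorem \ref{thm:infill} says more than that some initial state is bad. Suppose
that the data are as in that theorem and that the chain starts from an exact
draw from $\pi$. During $\exp(n/(\log n)^C)$ updates, in random or systematic
order, it visits $\cB$ with probability tending to zero. So, with probability
tending to one, the fraction of time it spends in $\cS$ is exactly $0$ or
exactly $1$, although $\pi(\cS)\in[\delta,1-\delta]$. The run thus reports a
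certain answer to a question that the data leave open, namely whether two
regions were hit by the same storm. Thinning by a polynomial factor does not
produce approximately independent partitions.

The results have the following limits. They are asymptotic, and we have not
tried to make the constants useful at the sample sizes of current applications.
They do not show that parameter estimates computed from such runs are
inaccurate. They do not cover moves that relabel a whole region at once, and the
proof suggests that such moves are what a faster sampler needs. We do not prove
matching upper bounds, and we leave open the case of fixed spacing with
$\alpha\ge1$.

\section{Appendix: Gaussian Estimates}\label{sec:app}

\subsection{The Cameron--Martin Norm}\label{sec:norm}

A standard field has spectral density $c|\xi|^{-2-\alpha}$. Hence, for $h$ in
its Cameron--Martin space,
\[
\|h\|^2=c\int|\xi|^{2+\alpha}|\hat h(\xi)|^2\,d\xi
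=c'\iint\frac{|\nabla h(s)-\nabla h(t)|^2}{|s-t|^{2+\alpha}}\,ds\,dt .
\]
See \cite{DPV} for the second form and for the embeddings used below. The first
form gives N1.

Let $[h]_K^2$ be the double integral restricted to $K\times K$. On a square $K$
of side two, the embedding $W^{1+H,2}(K)\subset C(K)$ and the Poincar\'e
inequality give
\[
\osc(h;K)^2\le C[h]_K^2+C\int_K|\nabla h|^2,
\qquad
\inf_{p\text{ affine}}\sup_K|h-p|^2\le C[h]_K^2 .
\]
The second bound follows from the first by subtracting the mean gradient. On
$K_z$ it acquires a factor $\ell^\alpha$ by scaling. Each point lies in at most
$9\ell^2$ of the $K_z$, so summation gives N2.

For N3, sum the first bound over the small squares. By H\"older's inequality and
the fractional Sobolev inequality $\|\nabla h\|_{L^{2/(1-H)}}\le C\|h\|$, the
integral of $|\nabla h|^2$ over a square of side $4\ell$ is at most
$C\ell^\alpha\|h\|^2$.

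\subsection{Proof of Lemma \ref{lem:pair}}\label{sec:pair}

We may take $z=0$. Put $U=B-B'$. For a function $\psi$ and a site $t$, define
\[
\Psi_t=\int_{\R}\Bigl[\psi\bigl(\Delta\max(B+u,B')(t)\bigr)
-\psi(\Delta B(t))\mathbf 1_{u>-U(t)}
-\psi(\Delta B'(t))\mathbf 1_{u<-U(t)}\Bigr]du .
\]
Translating $u$ shows that $\Psi_t$ is a fixed function of the vector $w_t$ of
the four increments $B(t\pm e)-B(t)$ and $B'(t\pm e)-B'(t)$. After this
translation, the integrand vanishes for $|u|>2|w_t|$. In particular,
$\nu(\psi)=E\Psi_t$ does not depend on $t$. The functional $\nu$ is linear and
vanishes on constants.

\emph{Choice of $\psi$ when $\alpha\le1$.} We have
$2\max(B+u,B')=B+B'+u+|U+u|$, and $B+B'$ is centered and independent of $U$. For
$\psi(x)=x^2$ this gives
\[
\nu(\psi)=\tfrac14E\int\bigl[(\Delta|U+u|(0))^2-(\Delta U(0))^2\bigr]du
=-\tfrac16\bigl(4-2^{3H}\bigr)E|U(e)|^3\ne0 .
\]
For the second equality, apply $(a-b)^2=2a^2+2b^2-(a+b)^2$ to two consecutive
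increments, and use $\int[(|u+a|-|u|)^2-a^2]\,du=-\frac23|a|^3$. By dominated
convergence, $\nu(\psi)\ne0$ also for $\psi(x)=\min(x^2,a)$ with $a$ large.

\emph{Choice of $\psi$ when $\alpha>1$.} Take $\psi(x)=\min\{(|x|-a)_+,1\}$. For
$|u|\le1$ we have $\Delta\max(B+u,B')(0)\ge B(e)+B'(-e)-1$. Therefore
\[
\nu(\psi)\ge2P\bigl(B(e)+B'(-e)>a+2\bigr)
-2E\bigl[1+2|w_0|;\ |\Delta B(0)|>a\bigr].
\]
The variable $B(e)+B'(-e)$ has variance $2$, while $\Delta B(0)$ has variance
$4-2^\alpha<2$. By H\"older's inequality with an exponent close to one, the right
side is positive for large $a$.

In either case we subtract a constant and multiply by a nonzero number. This
produces an even, bounded, $1$-Lipschitz $\psi$ with $E\psi(\Delta B(0))=0$ and
$\nu=\nu(\psi)>0$.

\emph{Averaging over the level.} Put $u_0=\ell^H\log^2r\le\ell$ and
$\beta_t=\psi(\Delta B(t))-\psi(\Delta B'(t))$. All sums below are over
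$t\in K_0^\circ$. If $\max_{K_0}|U|\le u_0$, then
\begin{equation}\label{eq:average}
\int_{-u_0}^{u_0}T_0(\max(B+u,B'))\,du
=\sum\Psi_t+\sum U(t)\beta_t+u_0\bigl(T_0(B)+T_0(B')\bigr).
\end{equation}
As in the proof of Lemma \ref{lem:single}, outside an event of probability
$e^{-c\log^4r}$ we have $\max_{K_0}|U|\le u_0$ and
$|T_0(B)|,|T_0(B')|\le\ell\log^2r$. It remains to control the two sums.

The first sum has mean $(2\ell-1)^2\nu$. The gradient of $\Psi_t$ with respect
to $w_t$ is at most $C|w_t|$ in size. By N3, the Malliavin derivative of the sum
has norm at most $C\ell^H(\sum|w_t|^2)^{1/2}$. Then G3 gives
\[
\Bigl\|\sum\Psi_t-(2\ell-1)^2\nu\Bigr\|_{L^p}\le Cp\,\ell^{1+H}.
\]

The second sum has mean zero, because it changes sign under
$(B,B')\mapsto(-B,-B')$. By N2, its derivative has norm at most
\[
C\Bigl(\sum U(t)^2\Bigr)^{1/2}
+2\sup_{\|h\|\le1,\ h(0)=0}\sum h(t)\beta_t .
\]
The first term has $L^p$ norm at most $C\sqrt p\,\ell^{1+H}$. The supremum equals
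the conditional standard deviation of $\sum B''(t)\beta_t$ given $(B,B')$, where
$B''$ is a third independent standard field. So its $L^p$ norm is at most that of
$\sum B''(t)\beta_t$. Given $B''$, this last sum is centered and, by N2, it is
Lipschitz in $(B,B')$ with constant $C(\sum B''(t)^2)^{1/2}$. Its $L^p$ norm is
therefore at most $Cp\,\ell^{1+H}$. One more application of G3 yields
\[
\Bigl\|\sum U(t)\beta_t\Bigr\|_{L^p}\le Cp^{3/2}\ell^{1+H}.
\]

Take $p=\log^4r$ and apply Markov's inequality. Outside an event of probability
$e^{-c\log^4r}$, the right side of (\ref{eq:average}) is at least
\[
(2\ell-1)^2\nu-C\ell^{1+H}\log^6r\ge\nu\ell^2,
\]
because $\ell^{1-H}\ge\log^7r$. Hence, for some $|u|\le u_0$,
\[
T_0(\max(B+u,B'))\ge\frac{\nu\ell^2}{2u_0}\ge\frac{\nu}{2}\,\ell\log^5r
\ge4\ell\log r .
\]
This proves the lemma. \qed

\end{document}
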